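# Compositional Belief Update: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgrande, Jin, and Pelletier defined a propositional update operator by recursion on the sentence to be added, and showed that it satisfies the Katsuno-Mendelzon postulates U1, U3, U5, U7, and U8. We give a shorter proof. One induction solves the recursion in closed form, and each postulate is then read off from a pair of set inclusions. The recursion is taken over multisets of formulas. This yields the operator that the original paper analyses and implements, whereas a literal reading in terms of sets is not well defined. The closed form also gives brief proofs of the operator's syntactic characterization, and of its connections with the standard semantics, forgetting, and Satoh revision. Last, we derive directly from the Cook-Levin theorem that the results of updates do not always have polynomial-size equivalent formulas, unless NP ⊆ P/poly.

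## 1. Introduction

When the world changes, a knowledge base that describes it must be *updated*. Proposals for doing so are usually measured against the eight postulates of Katsuno and Mendelzon (1992). The best-known operators, such as those of Winslett (1988, 1990), work with the models of the new information. Delgrande, Jin, and Pelletier (2008), henceforth DJP, work instead with its syntax. Their *compositional* operator takes the new sentence apart until only literals remain, and writes these literals into each model of the knowledge base. Their main result on the operator (their Theorem 11) is that it satisfies U1, U3, U5, U7, and U8.

The original proof, which is the only one known to us, rests on five earlier theorems. The first says that the order of decomposition is immaterial, and is argued by an induction on pairs of formulas with fourteen numbered cases. The next two say that the recursion is invariant under conversion to negation normal form and to disjunctive normal form. A further induction shows that the outputs satisfy the new sentence, and the fifth theorem determines when outputs exist.

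In this paper we replace that development by one short induction. We write down the value of the recursion and check that each clause preserves it. Since the value does not mention an order of decomposition, there is no need to compare two orders, or to show that the recursion survives rewriting of its argument. The only background fact used is that a formula is equivalent to its disjunctive normal form. The same formula for the value yields DJP's other principal results (their Theorems 10, 12–15, and 17) and, with the Cook-Levin theorem, their size lower bounds (Theorems 19 and 20). No result of DJP is assumed in any of these proofs.

One point in the original definition needs repair: repeated formulas must be kept during the recursion, so that its argument is a multiset. Section 3.2 shows that this reading gives exactly the operator that DJP's proofs and algorithm concern.

Section 2 fixes notation and reviews earlier work. Section 3 solves the recursion, Section 4 treats the postulates and related operators, and Section 5 treats the form and size of the result. Proofs of the theorems follow the conclusion, in Appendix A.

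## 2. Background

### 2.1 Formal Preliminaries

Formulas are built with $\neg,\wedge,\vee$ from a finite set of atoms and the constant $\top$. The *literals* are the atoms, their negations, $\top$, and $\bot=\neg\top$. A *term* is a set of literals. It is *consistent* if it contains neither $\bot$ nor a complementary pair. An *interpretation* is a maximal consistent term; we omit $\top$ when listing one.

We write $Mod(\mu)$ for the set of models of $\mu$, $|\mu|$ for its length, and $\vdash$ and $\leftrightarrow$ for entailment and equivalence. The set of atoms in a formula or term is denoted by $atom(\cdot)$. Empty conjunctions and disjunctions are $\top$ and $\bot$ respectively.

For an interpretation $\omega$ and a consistent term $t$, let $\omega[t]$ be the interpretation that contains $t$ and agrees with $\omega$ outside $atom(t)$. DJP write this as $(\omega\downarrow t)\cup t$.

For sets of terms $A$ and $B$, put $A\cdot B=\{s\cup t\mid s\in A,\ t\in B\}$. This product is associative and commutative, has unit $\{\emptyset\}$, and distributes over $\cup$. The set $T(\mu)$ of terms of the disjunctive normal form $dnf(\mu)$ is given as follows, where $l$ is a literal:

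$$
\begin{aligned}
T(l)&=\{\{l\}\} & T(\neg\neg\alpha)&=T(\alpha)\\
T(\alpha\wedge\beta)&=T(\alpha)\cdot T(\beta) & T(\neg(\alpha\vee\beta))&=T(\neg\alpha)\cdot T(\neg\beta)\\
T(\alpha\vee\beta)&=T(\alpha)\cup T(\beta) & T(\neg(\alpha\wedge\beta))&=T(\neg\alpha)\cup T(\neg\beta).
\end{aligned}
$$

Inconsistent and subsumed terms are retained. The equivalence of $\mu$ and $dnf(\mu)$ says that, for every interpretation $\nu$,

$$\nu\models\mu\quad\text{iff}\quad t\subseteq\nu\ \text{ for some } t\in T(\mu).\tag{1}$$

Indeed, $\nu$ includes a member of $A\cdot B$ just if it includes a member of each factor, and a member of $A\cup B$ just if it includes a member of either. So the two sides of (1) obey the same recursion.

### 2.2 Belief Update

An update operator $\diamond$ maps a knowledge base $\psi$ and a sentence $\mu$ to a formula $\psi\diamond\mu$. We refer to the following postulates of Katsuno and Mendelzon (1992).

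**(U1)** $\psi\diamond\mu\vdash\mu$.

**(U3)** $\psi\diamond\mu$ is satisfiable whenever $\psi$ and $\mu$ each are.

**(U4)** $\psi_1\diamond\mu_1\leftrightarrow\psi_2\diamond\mu_2$ whenever $\psi_1\leftrightarrow\psi_2$ and $\mu_1\leftrightarrow\mu_2$.

**(U5)** $(\psi\diamond\mu)\wedge\phi\vdash\psi\diamond(\mu\wedge\phi)$.

**(U7)** $(\psi\diamond\mu_1)\wedge(\psi\diamond\mu_2)\vdash\psi\diamond(\mu_1\vee\mu_2)$ whenever $\psi$ is complete, that is, decides every formula.

**(U8)** $(\psi_1\vee\psi_2)\diamond\mu\leftrightarrow(\psi_1\diamond\mu)\vee(\psi_2\diamond\mu)$.

### 2.3 Forget and Revision

For a set of atoms $X$, the result of *forgetting* $X$ in $\psi$ is written $\exists X.\psi$. Its models are the interpretations that agree outside $X$ with some model of $\psi$. Winslett's (1990) *standard semantics* $\psi\diamond_{ss}\mu$ selects the models of $\mu$ that agree outside $atom(\mu)$ with some model of $\psi$. Updates that forget and then conjoin have been studied by Doherty, Łukaszewicz, and Madalińska-Bugaj (1998), and by Herzig, Lang, and Marquis (2013).

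Let $\mathit{diff}(\omega,\nu)$ be the set of atoms on which $\omega$ and $\nu$ disagree. Call $(\omega,\nu)\in Mod(\psi)\times Mod(\mu)$ a *closest pair* if $\mathit{diff}(\omega,\nu)$ is inclusion-minimal among all such pairs. The models of Satoh's (1988) revision of $\psi$ by $\mu$ are the second components of the closest pairs. Del Val (1993) gave syntactic characterizations, and algorithms based on normal forms, for several model-based revision and update operators.

## 3. The Approach

This section explains the closed form, recalls the operator, and states the theorem that connects them.

### 3.1 Intuitions

Fix an old world $\omega$ and a candidate new world $\nu$. The literals that have become true are those in $\nu\setminus\omega$. A term $t$ accounts for the passage from $\omega$ to $\nu$ when it contains every change and is itself true afterwards, that is, when

$$\nu\setminus\omega\ \subseteq\ t\ \subseteq\ \nu.$$

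If $t\subseteq\nu$, then $t$ is consistent, and a literal of $\nu$ belongs to $t$ exactly when its atom occurs in $t$ (apart from $\top$, which never changes). This gives:

**Observation 1** *For interpretations $\omega,\nu$ and any term $t$, the following are equivalent:*

1. $\nu\setminus\omega\subseteq t\subseteq\nu$;
2. $t\subseteq\nu$, *and $\nu$ agrees with $\omega$ outside $atom(t)$;*
3. *$t$ is consistent and $\nu=\omega[t]$.*

The first form is the convenient one. It needs no separate test of consistency, and it visibly remains true when $t$ is enlarged within $\nu$.

The terms to use are those of $T(\mu)$. This idea has several precedents. DJP themselves relate their recursion to disjunctive normal form (their Theorem 3), after they have argued that it is well defined. The recursion follows the rules of analytic tableaux (Smullyan, 1968), and the clauses for $T$ are those of van Fraassen's (1969) semantics of facts. The saving here comes from using $T$ as an invariant from the outset.

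### 3.2 The Compositional Update Operator

Below, $\Gamma$ is a finite multiset of formulas, and commas denote multiset union.

**Definition 1 (DJP, Definitions 6 and 7)** *The set of interpretations $UL(\omega;\Gamma)$ is evaluated by applying the following clauses in any order.*

1. *If $\Gamma$ consists of literals, which form the term $t$, the value is $\{\omega[t]\}$ when $t$ is consistent, and $\emptyset$ otherwise.*
2. $UL(\omega;\alpha\wedge\beta,\Gamma')=UL(\omega;\alpha,\beta,\Gamma')$.
3. $UL(\omega;\alpha\vee\beta,\Gamma')=UL(\omega;\alpha,\Gamma')\cup UL(\omega;\beta,\Gamma')$.
4. $UL(\omega;\neg(\alpha\vee\beta),\Gamma')=UL(\omega;\neg\alpha,\neg\beta,\Gamma')$.
5. $UL(\omega;\neg(\alpha\wedge\beta),\Gamma')=UL(\omega;\neg\alpha,\Gamma')\cup UL(\omega;\neg\beta,\Gamma')$.
6. $UL(\omega;\neg\neg\alpha,\Gamma')=UL(\omega;\alpha,\Gamma')$.

*Compositional update is determined, up to equivalence, by*

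$$Mod(\psi\diamond_c\mu)=\bigcup_{\omega\in Mod(\psi)}UL(\omega;\mu).$$

DJP call $\Gamma$ a set. If copies of a formula are really merged, however, the value depends on the order of evaluation.

**Example 1** *Let $\omega=\{\neg a,\neg b\}$, $\delta=a\vee b$, and $\mu=\delta\wedge\neg\neg\delta$. With sets, Clause 2 leads to $\{\delta,\neg\neg\delta\}$. Applying Clause 6 next leaves $\{\delta\}$, and the outputs are $\{a,\neg b\}$ and $\{\neg a,b\}$. Applying Clause 3 first allows $a$ to be chosen from one copy of $\delta$ and $b$ from the other, so $\{a,b\}$ is an output as well.*

Using the second order for $\mu$ and the first for $\mu\wedge\top$ would even violate U5. The intended value is nevertheless clear. DJP assert that $\mu$ and $dnf(\mu)$ give the same outputs, and both their proof of the postulates and their algorithm rely on this. On a formula in disjunctive normal form the two readings agree, since every disjunction is split before any merging can occur, and later merging does not alter the literals reached. As $T(dnf(\mu))=T(\mu)$, the following theorem shows that the multiset reading gives precisely this intended value.

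Write $T(\gamma_1,\dots,\gamma_k)$ for the product $T(\gamma_1)\cdots T(\gamma_k)$.

**Theorem 1** *For every interpretation $\omega$ and finite multiset $\Gamma$, every evaluation of $UL(\omega;\Gamma)$ terminates and returns the set of interpretations*

$$\{\nu\mid \nu\setminus\omega\subseteq t\subseteq\nu\ \text{ for some } t\in T(\Gamma)\}.$$

*In particular, $\diamond_c$ is well defined, and*

$$\nu\models\psi\diamond_c\mu\quad\text{iff}\quad\nu\setminus\omega\subseteq t\subseteq\nu\ \text{ for some }\omega\in Mod(\psi),\ t\in T(\mu).\tag{2}$$

## 4. Analysis of Compositional Update

The main theorem (DJP's Theorem 11, together with their Theorem 12) now follows from (1) and (2).

**Theorem 2** *The operator $\diamond_c$ of Definition 1 satisfies* **U1**, **U3**, **U5**, **U7**, *and* **U8**. *Moreover, for all $\psi,\mu_1,\mu_2$,*

$$\psi\diamond_c(\mu_1\vee\mu_2)\leftrightarrow(\psi\diamond_c\mu_1)\vee(\psi\diamond_c\mu_2).$$

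By (2), the sentence $\mu$ matters only through its terms. Different choices of terms therefore give different operators, and three such choices give DJP's Theorems 13–15.

**Theorem 3**

1. *Let $\mu^{pi}$ be the disjunction of the prime implicants of $\mu$, that is, of the minimal consistent terms entailing $\mu$. The operator $(\psi,\mu)\mapsto\psi\diamond_c\mu^{pi}$ satisfies* **U4**.
2. *Let $\mu^{ss}$ be the disjunction of the assignments to $atom(\mu)$ that satisfy $\mu$, each written as a conjunction of literals. Then $\psi\diamond_c\mu^{ss}\leftrightarrow\psi\diamond_{ss}\mu$.*
3. *For every set of atoms $X$, we have $\psi\diamond_c\bigwedge_{p\in X}(p\vee\neg p)\leftrightarrow\exists X.\psi$.*

DJP also define *compositional revision*. Its models are those $\nu$ for which there is a closest pair $(\omega,\nu)$ with $\nu\in UL(\omega;\mu)$. (Their Definition 12 misprints the second argument of $UL$; we follow their proof.) The added condition excludes nothing, which is their Theorem 10.

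**Theorem 4** *Every closest pair $(\omega,\nu)$ for $\psi$ and $\mu$ has $\nu\in UL(\omega;\mu)$. Hence compositional revision coincides with Satoh revision.*

## 5. Algorithms and Complexity

### 5.1 Syntactic Characterization

DJP's algorithm computes the right side of the equivalence below. They prove it correct (their Theorem 17) by way of the standard semantics and a theorem of Doherty et al. (1998). Here it is a restatement of (2).

**Theorem 5** $\displaystyle\psi\diamond_c\mu\ \leftrightarrow\bigvee_{t\in T(\mu)}\Big((\exists\, atom(t).\psi)\wedge\bigwedge t\Big).$

### 5.2 Complexity

In this subsection the finite set of atoms may be arbitrarily large. Following DJP, call $\diamond$ *sensible* if, for every $\psi$ and every consistent term $t$,

$$Mod\Big(\psi\diamond\bigwedge t\Big)=\{\omega[t]\mid\omega\in Mod(\psi)\}.$$

By Observation 1 and (2), both $\diamond_{ss}$ and $\diamond_c$ are sensible. The next theorem thus contains DJP's Theorems 19 and 20.

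**Theorem 6** *Let $\diamond$ be sensible. Suppose there is a polynomial $p$ such that every $\psi\diamond\mu$ is equivalent to a formula of length at most $p(|\psi|+|\mu|)$. Then every language in NP has polynomial-size formulas, and so $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

DJP adapt an encoding of 3SAT from Cadoli, Donini, Liberatore, and Schaerf (1995), and then appeal to NP-completeness. The encoding is unnecessary if the Cook-Levin theorem is used in the following standard form (Cook, 1971; see Arora & Barak, 2009, Chapters 2 and 6).

> For each $A\subseteq\{0,1\}^*$ in NP there are formulas $\phi_n$, of length polynomial in $n$, over disjoint sets of atoms $X_n=\{x_1,\dots,x_n\}$ and $Y_n$, such that a string $x\in\{0,1\}^n$ is in $A$ just if $x$, read as an assignment to $X_n$, extends to a model of $\phi_n$.

We claim no novelty for the link between forgetting and NP. Mundici (1984) related the size of interpolants to non-uniform complexity in a similar way, and Lang, Liberatore, and Marquis (2003) proved a size lower bound for forgetting, assuming $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.

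## 6. Conclusion

With repeated formulas retained in the recursion, compositional update leads from $\omega$ to $\nu$ exactly when some term of the new sentence lies between $\nu\setminus\omega$ and $\nu$. Checking this against the definition takes a base case and two step cases, and replaces the five preparatory theorems of the original proof. Each postulate then reflects an evident feature of the condition. Terms entail their sentence (U1), and a satisfiable sentence has a consistent term (U3). A term can be enlarged within $\nu$ (U5). Finally, the condition is existential in both the term and the old world (U7 and U8).

## Appendix A. Proof of Theorems

**Proof 1.**

Fix $\omega$. For a set of terms $A$, let $F(A)$ be the set of interpretations $\nu$ with $\nu\setminus\omega\subseteq t\subseteq\nu$ for some $t\in A$. Then $F(A\cup B)=F(A)\cup F(B)$.

Weigh $\Gamma$ by counting each occurrence of $\neg$ once and each occurrence of $\wedge$ or $\vee$ twice. Some clause always applies, and every recursive call has smaller weight, so every evaluation terminates. We show by induction on the weight that it returns $F(T(\Gamma))$. Consider the clause applied first.

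- *Clause 1.* Here $T(\Gamma)=\{t\}$, and the claim is Observation 1.
- *Clause 2, 4, or 6.* The new argument $\Gamma_1$ has $T(\Gamma_1)=T(\Gamma)$, by the definition of $T$. The value is $F(T(\Gamma_1))=F(T(\Gamma))$.
- *Clause 3 or 5.* The new arguments have $T(\Gamma_1)\cup T(\Gamma_2)=T(\Gamma)$, by the definition of $T$ and distributivity. The value is $F(T(\Gamma_1))\cup F(T(\Gamma_2))=F(T(\Gamma))$. □

**Proof 2.**

**U1:** By (2), a model of $\psi\diamond_c\mu$ includes some $t\in T(\mu)$. By (1), it satisfies $\mu$.

**U3:** Let $\omega\models\psi$. If $\mu$ is satisfiable, then (1) gives a consistent $t\in T(\mu)$, and $\nu=\omega[t]$ meets condition (2).

**U5:** Let $\omega$ and $t$ witness $\nu\models\psi\diamond_c\mu$ in (2), and suppose $\nu\models\phi$. As DJP do, choose $s\in T(\phi)$ with $s\subseteq\nu$, using (1). Then $t\cup s\in T(\mu\wedge\phi)$ and $\nu\setminus\omega\subseteq t\cup s\subseteq\nu$. So $\nu\models\psi\diamond_c(\mu\wedge\phi)$.

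**U7:** Substituting $T(\mu_1\vee\mu_2)=T(\mu_1)\cup T(\mu_2)$ in (2) gives the equivalence displayed in the theorem. This implies U7 for every $\psi$.

**U8:** Substitute $Mod(\psi_1\vee\psi_2)=Mod(\psi_1)\cup Mod(\psi_2)$ in (2). □

**Proof 3.**

1. Condition (2) depends only on the models of the first argument and the terms of the second. Equivalent sentences have the same models and the same prime implicants.

For the other two parts, let $A$ be a set of assignments to a set of atoms $X$, and update $\psi$ by a sentence whose terms are the members of $A$. By (2) and Observation 1, $\nu$ is a model of the result just if it includes a member of $A$ and agrees outside $X$ with a model of $\psi$. This remains true when $A$ or $X$ is empty, with the sentence written as $\bot$ or $\top$ according to our conventions.

2. For $\mu^{ss}$ we have $X=atom(\mu)$, and $\nu$ includes a member of $A$ just if $\nu\models\mu$. This is the definition of $\psi\diamond_{ss}\mu$.
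3. For $\bigwedge_{p\in X}(p\vee\neg p)$, the set $A$ consists of all assignments to $X$, so every $\nu$ includes one. This is the definition of $\exists X.\psi$. □

**Proof 4.**

We use DJP's minimality argument. Since $\nu\models\mu$, by (1) there is $t\in T(\mu)$ with $t\subseteq\nu$. Again by (1), $\omega[t]\models\mu$. Wherever $\omega[t]$ differs from $\omega$ it agrees with $t$, and hence with $\nu$. Thus $\mathit{diff}(\omega,\omega[t])\subseteq\mathit{diff}(\omega,\nu)$. Minimality forces equality, so $\nu=\omega[t]$. By Observation 1 and Theorem 1, $\nu\in UL(\omega;\mu)$. □

**Proof 5.**

By Observation 1, $\nu$ satisfies the disjunct indexed by $t$ just if $\nu\setminus\omega\subseteq t\subseteq\nu$ for some $\omega\in Mod(\psi)$. Now apply (2). □

**Proof 6.**

Let $A\in\mathrm{NP}$, and take $\phi_n$, $X_n$, $Y_n$ as in Section 5.2. Since $\diamond$ is sensible,

$$\phi_n\diamond\bigwedge Y_n\ \leftrightarrow\ (\exists Y_n.\phi_n)\wedge\bigwedge Y_n.$$

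By hypothesis, some formula of length polynomial in $n$ is equivalent to this. Replace each of its atoms outside $X_n$ by $\top$. The resulting formula is true under an assignment $x$ to $X_n$ just if $x$ extends to a model of $\phi_n$, that is, just if $x\in A$. So $A$ has polynomial-size formulas, and in particular lies in P/poly. □
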